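# A short convergence proof for the penalized EM algorithm in high-dimensional two-component mixture linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang and Mai analyzed a group lasso penalized EM algorithm that reuses one sample in all iterations. For two sparse regressions with Gaussian predictors, known noise variance, a large signal-to-noise ratio $\Delta$ and a start near the truth, they obtained geometric convergence to an error of order $\log n\sqrt{s\log p/n}$. We give a short proof that needs neither a contraction theorem for the population algorithm nor concentration of the EM updates uniformly in the parameter. It rests on a calculus bound for the posterior weight of one observation, and the only tail bounds it uses are those of Markov and Bernstein. The limiting penalty may lie anywhere between constant multiples of $\sqrt{\log p/n}$ and $\Delta/\sqrt s$. This range covers the original penalty whenever the original error rate stays bounded, and its lower end removes the factor $\log n$.

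**Key words:** EM algorithm, group lasso, mixture of regressions, sample splitting.

## 1 Introduction

Let a response $Y\in\mathbb R$ and a predictor $X\in\mathbb R^p$ follow the two-component model

$$Y=X^T\beta_W^*+\epsilon,\qquad \mathbb P(W=k)=\omega_k^*,\quad k=1,2. \tag{1}$$

Here $X\sim N(0,\Sigma)$, $\epsilon\sim N(0,1)$ and the unobserved label $W$ are independent. The noise variance is known and has been scaled to one. Each $\beta_k^*$ has at most $s$ nonzero entries, and $p$ may far exceed the sample size $n$.

The usual way to fit (1) is the EM algorithm (Dempster et al. 1977). Most of its finite-sample theory follows Balakrishnan et al. (2017): one shows that the population update contracts, and then that the sample update is close to it. The second step is delicate because each iterate depends on the data. Yi and Caramanis (2015) and Zhang et al. (2020) avoid this dependence in sparse models by giving each iteration a fresh batch. Kwon et al. (2021) dispense with fresh batches in the low-dimensional symmetric model.

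Wang, Zhang and Mai (2024), henceforth WZM, treat the sparse model (1) without sample splitting. Their Theorem 1 bounds the error after $t$ iterations by a geometrically decaying term plus a multiple of

$$r_n=\log n\,\sqrt{s\log p/n}.$$

Their strategy is related to that of Cai et al. (2019) for Gaussian mixtures. It requires a population contraction lemma and a concentration lemma that is uniform over a neighborhood of the truth. The latter concerns suprema of unbounded empirical processes, for which they refer to Adamczak (2008). We know of no other proof of the theorem.

Our first contribution is a proof that needs neither lemma. We compare the sample update at the current iterate with the *sample* update at the true parameter. The second of these is built from averages of independent variables. Their difference is bounded one observation at a time, and the bounds are summed by Hölder's inequality. No expectation is ever computed at a parameter other than the truth.

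Our second contribution is a sharper statement. Under the same conditions on the design, the signal and the initial value, a smaller penalty gives the rate $\sqrt{s\log p/n}$, and no bound on $\|\beta_k^*\|_2$ is needed. We also make explicit an upper limit on the penalty. For large $n$ and a suitable tuning constant, this limit affects the penalty of WZM only when $r_n$ is unbounded; see Section 3.2.

Several ingredients are borrowed. Comparing an iteration with an ideal step taken from the truth is central to Gao and Zhang (2022), and Wu et al. (2016) study contraction of EM at the sample level. The distinction between ambiguous and well-separated observations appears in the population calculations of Balakrishnan et al. (2017) and Kwon and Caramanis (2020). Splitting a sample vector into a part with small Euclidean norm and a part with bounded high moments is a device of Mendelson (2010, 2016); we prove the easy case that we need. The reduction to finitely many directions combines arguments of Candès et al. (2006) and Mendelson et al. (2008). The treatment of the M-step is the standard lasso argument (Bickel et al. 2009), with the recursive penalty of Yi and Caramanis (2015).

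Section 2 recalls the algorithm, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplement that follows.

## 2 Estimation

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1). Write $\theta=(\omega_1,\beta_1,\beta_2)$, $\omega_2=1-\omega_1$ and $B=(\beta_1,\beta_2)\in\mathbb R^{p\times2}$. With $\phi$ the standard normal density, the E-step computes the weights

$$\eta_{ik}(\theta)=\frac{\omega_k\phi(Y_i-X_i^T\beta_k)}{\omega_1\phi(Y_i-X_i^T\beta_1)+\omega_2\phi(Y_i-X_i^T\beta_2)}$$

and the averages

$$\hat\omega_k(\theta)=\frac1n\sum_i\eta_{ik}(\theta),\quad \hat\rho_k(\theta)=\frac1n\sum_i\eta_{ik}(\theta)X_iY_i,\quad \hat\Sigma_k(\theta)=\frac1n\sum_i\eta_{ik}(\theta)X_iX_i^T.$$

The M-step at $\theta$ with penalty $\lambda>0$ minimizes

$$\sum_{k=1}^2\left\{\tilde\beta_k^T\hat\Sigma_k(\theta)\tilde\beta_k-2\hat\rho_k(\theta)^T\tilde\beta_k\right\}+\lambda\|\tilde B\|_{2,1} \tag{2}$$

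over $\tilde B=(\tilde\beta_1,\tilde\beta_2)$, where $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the rows. We measure errors by

$$e(\theta)=|\omega_1-\omega_1^*|\vee\|\beta_1-\beta_1^*\|_2\vee\|\beta_2-\beta_2^*\|_2 .$$

**Algorithm 1** (WZM). Choose $\hat\theta^{(0)}$, $\kappa\in(0,1/2)$, $C_0>0$ and $\lambda_n>0$. Put $e_0=e(\hat\theta^{(0)})$ and $\lambda^{(0)}=C_0e_0/\sqrt s+\lambda_n$. For $t=0,1,\dots$:

1. Set $\lambda^{(t+1)}=\kappa\lambda^{(t)}+\lambda_n$ and $\hat\omega_1^{(t+1)}=\hat\omega_1(\hat\theta^{(t)})$.
2. Let $(\hat\beta_1^{(t+1)},\hat\beta_2^{(t+1)})$ be any minimizer of (2) with $\theta=\hat\theta^{(t)}$ and $\lambda=\lambda^{(t+1)}$.

WZM take $\lambda_n=C_\lambda r_n/\sqrt s$ and leave the positive constants $C_0$ and $C_\lambda$ unspecified. The second term of their printed formula for $\lambda^{(0)}$ has the denominator $s$ where their recursion has $n$. We treat this as a misprint, since otherwise the first penalty need not be small even when $e_0=0$ and $r_n\to0$.

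## 3 Theory

### 3.1 Preliminary

We write $\vee$ and $\wedge$ for maximum and minimum. Throughout, $p\ge2$, $\|\beta_k^*\|_0\le s$ and $\omega_1^*\in(c_0,1-c_0)$ for a constant $c_0\in(0,1/2)$. We fix $\kappa$, for instance $\kappa=1/4$, and regard it as a numerical constant. The signal-to-noise ratio is

$$\Delta=\{(\beta_2^*-\beta_1^*)^T\Sigma(\beta_2^*-\beta_1^*)\}^{1/2}.$$

The basin $\mathcal B$ around $\theta^*$ consists of those $\theta$ for which, with $v_k=\beta_k-\beta_k^*$,

$$\omega_1\in(c_0,1-c_0),\qquad \max_k\|v_k\|_2\le C_b\Delta,\qquad \|v_1\|_1+\|v_2\|_1\le24\sqrt s\,\max_k\|v_k\|_2. \tag{3}$$

In place of the last inequality, WZM use the cone of vectors $u$ such that $\|u_{J^c}\|_1\le5\sqrt{2s}\|u_J\|_2+2\sqrt{2s}\|u\|_2$ for some $J$ with $|J|=4s$. Such vectors satisfy $\|u\|_1\le12\sqrt s\|u\|_2$. Our inequality therefore holds whether the cone condition is imposed on each $v_k$ or on the stacked vector.

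Read literally, their projection of this cone from $\mathbb R^{2p}$ to $\mathbb R^p$ is the whole space. This cannot be intended, because they use a restricted eigenvalue bound on it with $p>n$. Theorem 1 below nevertheless covers that reading for nonrandom initial values.

### 3.2 Main results

We use the four conditions of WZM, with their requirement $n\gg s\log p$ in non-asymptotic form.

- **(C1)** The eigenvalues of $\Sigma$ lie in $[M_1,M_2]$. Without loss of generality, $0<M_1\le1\le M_2$.
- **(C2)** $n\ge C_3\,s\log p$.
- **(C3)** $\Delta>C_1(c_0)$ and $C_b<C_2(c_0,M_2)$.
- **(C4)** $\hat\theta^{(0)}\in\mathcal B$. The initial value may depend on the data.

Fix any $C_0\in(0,M_1]$ in Algorithm 1, and put

$$\gamma=\frac{C_0}{6\sqrt{M_2s}},\qquad \bar\gamma=\sqrt{\frac{M_1}{s}},\qquad \bar s=\left\lceil \frac{M_2}{\gamma^2}\right\rceil,\qquad \nu=\sqrt{\frac{\bar s\log p}{n}}.$$

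Then $\gamma\le\bar\gamma$, and $\nu$ is of order $\sqrt{s\log p/n}$. For a vector or matrix $V$ with $p$ rows, define

$$\|V\|_\Sigma=\{\operatorname{tr}(V^T\Sigma V)\}^{1/2},\qquad \|V\|_*=\|V\|_\Sigma+\gamma\|V\|_{2,1}.$$

Each column $v$ of $V$ satisfies $\|v\|_*\le\|V\|_*$. We follow the iterates in the distance

$$\operatorname{dist}(\theta)=|\omega_1-\omega_1^*|\vee\|B-B^*\|_*\ \ge\ \sqrt{M_1}\,e(\theta).$$

Finally, let $g_k(\theta)=\hat\rho_k(\theta)-\hat\Sigma_k(\theta)\beta_k^*$.

There is one lemma for each step of the algorithm. The first carries the main argument, and the second is deterministic.

**Lemma 1** (E-step). *Assume (C1), and let $\alpha>0$. There are constants $\tau=\tau(\alpha,c_0)\in(0,1]$ and $C_*=C_*(c_0)$ such that, if $\nu\le\tau$, then with probability at least $1-p^{-1}$,*

$$|\hat\omega_k(\theta)-\omega_k^*|\le\alpha\wedge(\alpha d+C_*\nu), \tag{4}$$

$$|v^Tg_k(\theta)|\le(\alpha d+C_*\nu)\|v\|_*, \tag{5}$$

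$$v^T\hat\Sigma_k(\theta)v\ge c_0\|v\|_\Sigma^2-\alpha\|v\|_*^2. \tag{6}$$

*These bounds hold simultaneously for $k=1,2$, all $v\in\mathbb R^p$, all $d>0$ with $1+d\le\tau\Delta$, and all $\theta$ with $\operatorname{dist}(\theta)\le d$ and $\omega_1\in[c_0/2,1-c_0/2]$.*

**Lemma 2** (M-step). *Assume (C1), and let $\mu>0$. Suppose that, for all $v$ and $k$, $|v^Tg_k(\theta)|\le\mu\|v\|_*/8$ and (6) holds with $\alpha\le c_0/256$. If $\gamma\mu\le\lambda\le\bar\gamma\mu$, then every minimizer $\hat B$ of (2) satisfies $\|\hat B-B^*\|_*\le64\mu/c_0$.*

Applying the two lemmas in turn gives the convergence theorem.

**Theorem 1.** *There are positive constants $C_1(c_0)$ and $C_2(c_0,M_2)$, and positive constants $C_3,C_4,c_4,C_5$ depending only on $(c_0,M_1,M_2,C_0)$, with the following property. Under (C1)–(C4), the range*

$$C_4\sqrt{\log p/n}\ \le\ \lambda_n\ \le\ c_4\Delta/\sqrt s \tag{7}$$

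*is nonempty. For $\lambda_n$ in this range, with probability at least $1-p^{-1}$, Algorithm 1 satisfies*

$$e(\hat\theta^{(t)})\le C_5\left(\kappa^te_0+\sqrt s\,\lambda_n\right)\qquad\text{for all }t\ge0 .$$

*If $\hat\theta^{(0)}$ is nonrandom, the last inequality in (3) is not needed.*

**Corollary 1.** *Under (C1)–(C4), each of the following holds with probability at least $1-p^{-1}$, for $k=1,2$ and all $t\ge0$.*

*(a) If $\lambda_n=(C_\lambda r_n\wedge c_4\Delta)/\sqrt s$ for a constant $C_\lambda$ with $C_\lambda\log n\ge C_4$, then*

$$\|\hat\beta_k^{(t+1)}-\beta_k^*\|_2=O\left(\kappa^te_0+\sqrt{\frac{s(\log n)^2\log p}{n}}\right).$$

*(b) If $\lambda_n=C_4\sqrt{\log p/n}$, then*

$$\|\hat\beta_k^{(t+1)}-\beta_k^*\|_2=O\left(\kappa^te_0+\sqrt{\frac{s\log p}{n}}\right).$$

*In both cases the term $\kappa^te_0$ can be omitted once $t\ge\log(ne_0)/\log(1/\kappa)$.*

Part (a) is the conclusion of Theorem 1 of WZM. It has probability $1-p^{-1}$ in place of $1-4p^{-1}$, and it does not use their assumption $\|\beta_k^*\|_2\le M_b$. The thresholds in (C3) depend on the same quantities as theirs. Part (b) gives the usual lasso rate for observed labels, so reusing the sample costs no logarithmic factor.

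The cap $c_4\Delta$ in part (a) does not appear in WZM. If $r_n\to0$, it is inactive for every fixed $C_\lambda$ and all large $n$. More generally, if $r_n=O(\Delta)$, it is inactive for every small enough fixed $C_\lambda$. In these cases the penalty is exactly theirs. If $r_n/\Delta$ is unbounded, part (a) still gives their bound with the capped penalty, but we make no claim about the uncapped one. Their bound is then unbounded, while the zero estimator has error at most $M_b$.

Some cap is needed by any proof that keeps the iterates in the basin, as theirs does. To see this, take $\Sigma=I_p$, let $\beta_1^*=-\beta_2^*$ have $s$ entries equal to $\Delta/(2\sqrt s)$, and start at $\theta^*$. Since $\mathbb E\hat\rho_k(\theta^*)=\omega_k^*\beta_k^*$, Bernstein's inequality and (C2) give $\|\hat\rho_k(\theta^*)\|_\infty=O(\Delta/\sqrt s)$ with high probability. If $\sqrt s\lambda_n/\Delta$ is large, the first M-step therefore returns $\hat B=0$, which is outside the basin for any $C_b<1/2$.

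## 4 Discussion

The proof shows where contraction comes from. The weight of an observation is sensitive to $\theta$ only if the two regression functions nearly agree there, or if its noise or prediction error is unusually large. The first possibility affects a small fraction of the sample when $\Delta$ is large. The second is controlled by a norm of the vector of prediction errors. That vector is linear in the parameter, so uniformity follows from convexity, and the nonlinear weights never have to be discretized.

The result is local and assumes two components and a known variance. As in WZM, the initial penalty depends on the initial error. We have not considered their results on a misspecified variance or a multivariate response.

## Supplement: proofs

Below, $C\ge1$ depends only on $c_0$ and may change from line to line. Put

$$r_{ik}=Y_i-X_i^T\beta_k^*,\qquad R_i=1+|r_{i1}|+|r_{i2}|,\qquad \delta_i=|\eta_{ik}(\theta)-\eta_{ik}(\theta^*)|.$$

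The number $\delta_i$ is the same for $k=1,2$. Note that $r_{iW_i}=\epsilon_i$ and $g_k(\theta)=n^{-1}\sum_i\eta_{ik}(\theta)r_{ik}X_i$.

### S.1 A bound for one observation

**Lemma S.1.** *Let $d>0$, $|\omega_1-\omega_1^*|\le d$ and $\omega_1\in[c_0/2,1-c_0/2]$. Put $u_{ik}=X_i^T(\beta_k-\beta_k^*)$ and*

$$z_i=1+|\epsilon_i|+(|u_{i1}|+|u_{i2}|)/d .$$

*Then*

$$R_i\delta_i\le C(1+d)z_i\qquad\text{and}\qquad R_i\delta_i\le Cd\,z_i^4\left(1\wedge\frac{1+d}{R_i}\right). \tag{S1}$$

*Proof.* Drop the index $i$. On the segment $\theta^*+t(\theta-\theta^*)$, $0\le t\le1$, the weight $\eta_1$ equals $\psi(\ell(t))$, where $\psi(x)=1/(1+e^{-x})$ and

$$\ell(t)=\log\frac{w_t}{1-w_t}+\frac{(r_2-tu_2)^2-(r_1-tu_1)^2}{2},\qquad w_t=\omega_1^*+t(\omega_1-\omega_1^*).$$

Since $|u_1|+|u_2|\le dz$ and $z,R\ge1$, we have $|\ell'(t)|\le Cdz(R+dz)$. Also $0\le\psi'(x)\le e^{-|x|}$. Hence

$$\delta\le Cdz(R+dz)\max_{0\le t\le1}e^{-|\ell(t)|}. \tag{S2}$$

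*Case 1: $R\le8(1+d)z$.* The first bound follows from $\delta\le1$. If $d\ge1$, then $R\delta\le16dz$. If $d<1$, then $R\le16z$, and (S2) gives $R\delta\le Cdz^3$. In either case the second bound follows, because $1\wedge\{(1+d)/R\}\ge1/(8z)$.

*Case 2: $R>8(1+d)z$.* By symmetry assume $W=1$, so that $r_1=\epsilon$. Then

$$1+|r_1|+|u_1|+|u_2|\le(1+d)z<R/8.$$

It follows that $|r_1-tu_1|\le R/8$ and $|r_2-tu_2|\ge7R/8$, so $\ell(t)\ge3R^2/8-C$. By (S2),

$$R\delta\le CdzR^2e^{-3R^2/8}\le Cdz/R .$$

As $R,z\ge1$, this implies both bounds. ∎

### S.2 The probabilistic input

Let $\mathbf X$ be the matrix with rows $X_i^T$, and assume $\nu\le1$. For $x\in\mathbb R^n$, write $P_nx=n^{-1}\sum_ix_i$ and $\|x\|_{n,q}=(P_n|x|^q)^{1/q}$, with products and powers taken coordinatewise. Define

$$\|x\|_\sharp=\min_{x=a+b}\left\{\nu^{-1}\|a\|_{n,2}+\|b\|_{n,16}\right\}.$$

This is a norm. It is unchanged when coordinates change sign, and $\|x\|_{n,2}\le\|x\|_\sharp\le\|x\|_{n,16}$.

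We use two textbook facts (Vershynin 2018, Sections 2.8 and 4.2).

- *Bernstein's inequality.* If $\xi_1,\dots,\xi_n$ are i.i.d. and $\mathbb Ee^{|\xi_1|/4}\le2$, then $\mathbb P(|P_n\xi-\mathbb E\xi_1|>t)\le2e^{-cn(t\wedge t^2)}$ for all $t>0$, where $c>0$ is an absolute constant.
- *The volume bound.* The unit ball of a $j$-dimensional Euclidean space contains a $1/2$-net with at most $5^j$ points.

**Lemma S.2.** *Assume (C1) and $\nu\le\tau\le1$, and put $h_i=1\wedge(\tau\Delta/R_i)$. With probability at least $1-p^{-1}$, for all $v\in\mathbb R^p$ and $k=1,2$,*

$$|\hat\omega_k(\theta^*)-\omega_k^*|\le C\nu,\quad |v^Tg_k(\theta^*)|\le C\nu\|v\|_*,\quad |v^T\{\hat\Sigma_k(\theta^*)-\omega_k^*\Sigma\}v|\le C\nu\|v\|_*^2, \tag{S3}$$

$$P_nh^2\le C\tau,\qquad \|\epsilon\|_\sharp\le C,\qquad \|\mathbf Xv\|_\sharp\le C\|v\|_* . \tag{S4}$$

*Proof.* Put $m=n\nu^2=\bar s\log p$, so that $e^m\ge p\ge2$.

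*Step 1: reduction to a finite set.* For each set of $\bar s\wedge p$ coordinates, consider the $\|\cdot\|_\Sigma$-unit ball of the vectors supported there, and take a $1/2$-net as in the volume bound. The union $\mathcal N$ of these nets has at most $(5p)^{\bar s}\le e^{4m}$ points. By successive approximation, every point of one of the balls has the form $\sum_{j\ge0}2^{-j}w_j$ with $w_j\in\mathcal N$. So the balls lie in $2\operatorname{conv}\mathcal N$.

Given $v$, sort its entries by decreasing magnitude and cut it into blocks $v^{(0)},v^{(1)},\dots$ of $\bar s$ entries, the last possibly shorter. For $j\ge1$,

$$\|v^{(j)}\|_\Sigma\le\sqrt{M_2/\bar s}\,\|v^{(j-1)}\|_1\le\gamma\|v^{(j-1)}\|_1 .$$

Therefore $\sum_{j\ge0}\|v^{(j)}\|_\Sigma\le\|v\|_\Sigma+2\sum_{j\ge1}\|v^{(j)}\|_\Sigma\le2\|v\|_*$, and

$$\{v:\|v\|_*\le1\}\subset4\operatorname{conv}\mathcal N .$$

By convexity, it suffices to bound $|v^Tg_k(\theta^*)|$ and $|v^T\{\hat\Sigma_k(\theta^*)-\omega_k^*\Sigma\}v'|$ by $C\nu$, and $\|\mathbf Xv\|_\sharp$ by $C$, for $v,v'\in\mathcal N$. Together with the bounds that do not involve $v$, these are at most $9e^{8m}$ inequalities. We show that each fails with probability at most $e^{-13m}$ when $C$ is large. The total failure probability is then at most $9e^{-5m}\le p^{-1}$.

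*Step 2: the averages.* Since $\eta_{ik}(\theta^*)=\mathbb P(W_i=k\mid X_i,Y_i)$, the variables

$$\eta_{ik}(\theta^*),\qquad \eta_{ik}(\theta^*)\,r_{ik}X_i^Tv,\qquad \eta_{ik}(\theta^*)(X_i^Tv)(X_i^Tv')$$

are the conditional expectations, given $(X_i,Y_i)$, of $1\{W_i=k\}$ times $1$, $\epsilon_iX_i^Tv$ and $(X_i^Tv)(X_i^Tv')$, respectively. Their means are thus $\omega_k^*$, $0$ and $\omega_k^*v^T\Sigma v'$.

For centered normal variables $G,G'$ of variance at most one, $\mathbb Ee^{|GG'|/4}\le\mathbb Ee^{(G^2+G'^2)/8}\le\sqrt2$. By Jensen's inequality, the three variables above therefore satisfy the hypothesis of Bernstein's inequality. So does $h_i^2\in[0,1]$. Each of the four averages is within $C\nu$ of its mean, except with probability $2e^{-cCm}\le e^{-13m}$.

Moreover, $R_i\ge|r_{i1}-r_{i2}|$ and $r_{i1}-r_{i2}\sim N(0,\Delta^2)$. Hence

$$\mathbb Eh_i^2\le(2\pi)^{-1/2}\int_{\mathbb R}\{1\wedge(\tau^2/x^2)\}\,dx\le2\tau,$$

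which gives $P_nh^2\le2\tau+C\nu\le C\tau$.

*Step 3: the norm $\|\cdot\|_\sharp$.* Let $G$ be $\epsilon$ or $\mathbf Xv$ with $v\in\mathcal N$. Its entries are i.i.d. centered normal with variance at most one. Put $\xi_i=(\nu^2G_i^{16})\wedge G_i^2$. From $e^x\le1+xe^x$ we get

$$\mathbb Ee^{\xi_i/4}\le1+\nu^2\,\mathbb E\big(G_i^{16}e^{G_i^2/4}\big)\le e^{C\nu^2}.$$

Thus $\mathbb E\exp(\sum_i\xi_i/4)\le e^{Cm}$. By Markov's inequality, with a larger $C$, we have $P_n\xi\le C\nu^2$ except with probability $e^{-13m}$.

Set $b_i=G_i1\{\nu^2G_i^{14}\le1\}$ and $a_i=G_i-b_i$. Then $\xi_i=a_i^2+\nu^2b_i^{16}$, so $\|a\|_{n,2}\le C\nu$ and $\|b\|_{n,16}\le C$. Hence $\|G\|_\sharp\le C$. ∎

### S.3 Proof of Lemma 1

Work on the event of Lemma S.2, with $\tau$ to be fixed at the end. The rest of the argument is deterministic. Take $\theta$ and $d$ as in Lemma 1, and $z$ as in Lemma S.1.

By (S4), $\|\mathbf X(\beta_k-\beta_k^*)\|_\sharp\le Cd$, and hence $\|z\|_\sharp\le C$. Write $z=a+b$ with $\|a\|_{n,2}\le C\nu$ and $\|b\|_{n,16}\le C$. For each $i$, either $z_i\le2|a_i|$ or $z_i\le2|b_i|$. Apply the first bound of (S1) in the first case and the second bound in the second. Since $1+d\le\tau\Delta$, this gives

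$$R_i\delta_i\le C(1+d)|a_i|+Cd\,b_i^4h_i .$$

Now use Hölder's inequality, $h^4\le h^2$ and $\nu\le\tau\le1$:

$$\|R\delta\|_{n,2}\le C(1+d)\nu+Cd\,\|b\|_{n,16}^4\|h\|_{n,4}\le C(\tau^{1/4}d+\nu). \tag{S5}$$

The first bound of (S1) and $\delta_i\le1$ also give $\delta_i\le Cz_ih_i$. Therefore

$$\|\delta\|_{n,2}^2\le P_n\delta\le C\|z\|_{n,2}\|h\|_{n,2}\le C\tau^{1/2}. \tag{S6}$$

We can now compare $\theta$ with $\theta^*$. First, since $R_i\ge1$,

$$|\hat\omega_k(\theta)-\hat\omega_k(\theta^*)|\le\|\delta\|_{n,2}\le C\{\tau^{1/4}\wedge(\tau^{1/4}d+\nu)\}.$$

Second, since $|r_{ik}|\le R_i$,

$$|v^T\{g_k(\theta)-g_k(\theta^*)\}|\le\|R\delta\|_{n,2}\|\mathbf Xv\|_{n,2}\le C(\tau^{1/4}d+\nu)\|v\|_* .$$

Third, let $\mathbf Xv=a'+b'$ attain the minimum in $\|\mathbf Xv\|_\sharp$. Then

$$|v^T\{\hat\Sigma_k(\theta)-\hat\Sigma_k(\theta^*)\}v|\le P_n\{\delta(\mathbf Xv)^2\}\le2\|a'\|_{n,2}^2+2\|\delta\|_{n,2}\|b'\|_{n,4}^2\le C\tau^{1/4}\|v\|_*^2 .$$

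Add the three bounds in (S3), and recall that $\omega_k^*\ge c_0$ and $\nu\le\tau^{1/4}$. The resulting constant $C$ does not depend on $\tau$. Choosing $\tau$ with $C\tau^{1/4}\le\alpha$ gives (4)–(6). ∎

### S.4 Proof of Lemma 2

Let $V=(v_1,v_2)=\hat B-B^*$, $x=\|V\|_\Sigma$, $y=\|V\|_*$ and $q=\sum_kv_k^T\hat\Sigma_k(\theta)v_k\ge0$. Let $S$ index the nonzero rows of $B^*$, so that $|S|\le2s$. Comparing the values of (2) at $\hat B$ and $B^*$ gives

$$q\le2\sum_kv_k^Tg_k(\theta)+\lambda\big(\|B^*\|_{2,1}-\|\hat B\|_{2,1}\big)\le\frac{\mu y}{2}+2\lambda\|V_S\|_{2,1}-\lambda\|V\|_{2,1}.$$

The two bounds on $\lambda$ yield

$$2\lambda\|V_S\|_{2,1}\le2\bar\gamma\mu\sqrt{2s/M_1}\,x\le3\mu x,\qquad \lambda\|V\|_{2,1}\ge\mu(y-x).$$

Thus $0\le q\le\mu(4x-y/2)$, and in particular $y\le8x$. By (6),

$$c_0x^2/2\le c_0x^2-2\alpha y^2\le q\le4\mu x .$$

So $x\le8\mu/c_0$ and $y\le64\mu/c_0$. ∎

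### S.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Put $L=64/c_0$ and $\alpha=\kappa/(8L)\le c_0/256$. Take $\tau$ and $C_*$ from Lemma 1, and set

$$C_1=\frac{3(1+L)}{\tau},\qquad C_2=\frac{\tau}{18L\sqrt{M_2}},\qquad C_4=12C_*\sqrt{M_2},\qquad c_4=\frac{\tau\gamma\sqrt s}{6L}.$$

Note that $\gamma\sqrt s$ is a constant, $\gamma\nu\le\sqrt{2M_2\log p/n}$ and $\Delta\ge1$. We can therefore choose $C_3$ so that (C2) makes $\nu\le\tau$ and the range (7) nonempty. Work on the event of Lemma 1.

Let $d_0=\operatorname{dist}(\hat\theta^{(0)})$. Since $\sqrt{2M_2}+24\gamma\sqrt s\le6\sqrt{M_2}$, condition (3) gives

$$\sqrt{M_1}\,e_0\le d_0\le6\sqrt{M_2}\,e_0,\qquad d_0\le1+6\sqrt{M_2}\,C_b\Delta. \tag{S7}$$

Define $\mu_0=d_0+\lambda_n/\gamma$ and $\mu_{t+1}=\kappa\mu_t+\lambda_n/\gamma$, so that $\mu_t\le\kappa^td_0+2\lambda_n/\gamma$. This sequence has three properties.

(i) $\gamma\mu_t\le\lambda^{(t)}\le\bar\gamma\mu_t$. Indeed, (S7) and $C_0\le M_1$ give $\gamma d_0\le C_0e_0/\sqrt s\le\bar\gamma d_0$. As $\gamma\le\bar\gamma$, the claim holds at $t=0$ and is preserved by the two recursions.

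(ii) $1+L\mu_t\le\tau\Delta$. The left side is at most $(1+L)+6L\sqrt{M_2}C_b\Delta+2L\lambda_n/\gamma$, and each of these three terms is at most $\tau\Delta/3$.

(iii) $\alpha L\mu_t+C_*\nu\le\mu_{t+1}/8$. This holds because $\alpha L=\kappa/8$ and, by (7), $\lambda_n\ge8C_*\gamma\nu$.

We show by induction that

$$\operatorname{dist}(\hat\theta^{(t)})\le L\mu_t,\qquad \hat\omega_1^{(t)}\in[c_0/2,1-c_0/2]. \tag{S8}$$

This is clear for $t=0$. Suppose that it holds at $t$. By (ii), Lemma 1 applies to $\hat\theta^{(t)}$ with $d=L\mu_t$. By (4) and (iii),

$$|\hat\omega_1^{(t+1)}-\omega_1^*|\le(c_0/2)\wedge(\mu_{t+1}/8).$$

By (5), (6), (i) and (iii), Lemma 2 applies with $\mu=\mu_{t+1}$ and gives $\|\hat B^{(t+1)}-B^*\|_*\le L\mu_{t+1}$. This proves (S8) at $t+1$. Consequently,

$$e(\hat\theta^{(t)})\le\frac{L\mu_t}{\sqrt{M_1}}\le6L\sqrt{\frac{M_2}{M_1}}\left(\kappa^te_0+\frac{2\sqrt s\,\lambda_n}{C_0}\right),$$

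which is the required bound.

Finally, suppose that $\hat\theta^{(0)}$ is nonrandom and satisfies only the first two conditions in (3). Define instead $d_0=|\hat\omega_1^{(0)}-\omega_1^*|\vee\|\hat B^{(0)}-B^*\|_\Sigma$, which still satisfies (S7). Add to $\mathcal N$ the nonzero vectors among $\hat\beta_k^{(0)}-\beta_k^*$, normalized in $\|\cdot\|_\Sigma$. This changes only numerical constants in Lemma S.2, and it gives $\|\mathbf X(\hat\beta_k^{(0)}-\beta_k^*)\|_\sharp\le Cd_0$. Section S.3 uses the hypothesis $\|B-B^*\|_*\le d$ only through such a bound. Hence (4)–(6) hold at $\hat\theta^{(0)}$ with $d=L\mu_0$, and (S8) follows as before for all $t\ge1$. The conclusion is trivial at $t=0$. ∎

*Proof of Corollary 1.* Both choices of $\lambda_n$ lie in the range (7). They satisfy $\sqrt s\lambda_n\le C_\lambda r_n$ and $\sqrt s\lambda_n=C_4\sqrt{s\log p/n}$, respectively, so Theorem 1 gives (a) and (b). For the stated values of $t$, we have $\kappa^te_0\le1/n=O(\sqrt{s\log p/n})$. ∎
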